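# Which Real Filters Sample Diracs as Well as a Spline? Nyquist meets Schoenberg

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a stream of Diracs passes through an analog filter, is sampled with period $T$, and is then filtered digitally. Dragotti, Vetterli and Blu showed that the digital stage can turn a linear circuit into an exponential spline, and they recovered the Diracs when the poles form an arithmetic progression. We ask which filters can be turned into a compactly supported kernel that is as good as a B-spline, in the sense that a finite set of locations carries a stream with zero samples only when counting forces it to. We answer this for real filters with bounded, continuous and integrable impulse response. The conversion is possible at every period $T<\pi/\Omega$ if and only if the filter is, up to a delay, an all-pole circuit whose poles satisfy $|\mathrm{Im}\,\alpha|\le\Omega$. If the kernel need only be totally positive on the sampling grid, then infinitely many poles in the same strip and a Gaussian factor are also allowed, and nothing else. The case $\Omega=0$ contains Schoenberg's factorization theorem for continuous Pólya frequency functions. In particular, any stable real all-pole circuit of order at least $2K$ that meets this Nyquist condition determines bounded streams with at most $K$ Diracs per window of length $\tau>2KT$.

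## I. Introduction

An acquisition device usually consists of an analog filter, a uniform sampler and a digital filter. If $h(t)$ is the time-reversed impulse response of the analog filter, an input $x(t)$ produces the samples

$$y_n=\langle x(t),h(t-nT)\rangle .$$

The hardware fixes $h$, while the digital filter is ours to choose. Three questions follow. (i) Which analog filters can be corrected digitally into a good sampling kernel? (ii) How fast must we sample for this to be possible? (iii) Which signals do the samples then determine?

For bandlimited inputs the answers are classical. Here the inputs are streams of Diracs, the basic signals with finite rate of innovation [22]. Dragotti, Vetterli and Blu [8] observed that a filter with rational transfer function becomes a compactly supported exponential spline [20] after a finite digital correction. With $N\ge 2K$ poles, they reconstruct streams that have at most $K$ Diracs in any interval of length $2KNT$. Later schemes reach higher densities with specially designed kernels [19] or with several channels [10].

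The method of [8] uses an annihilating filter, and so it needs poles in arithmetic progression. Standard circuits do not have such poles: those of a Butterworth filter lie on a circle. General kernels have been treated through approximate reproduction of exponentials [21], but this does not tell us which filters are exactly as good as splines.

In this paper we settle that question for real filters with bounded, continuous and integrable impulse response. Our benchmark is the Schoenberg–Whitney property of B-splines [17]: the sample vectors of a set of Diracs are linearly independent whenever the support of the kernel permits it. We call a compactly supported kernel with this property *tight*. Tight kernels are, up to sign, totally positive on the sampling grid. Our main result (Theorem 3) is that $h$ can be converted into a totally positive kernel at every period $T<\pi/\Omega$ if and only if its transfer function $H$ satisfies

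$$\frac1{H(s)}=Ae^{-\gamma s^2+\delta s}\prod_m\Big(1-\frac{s}{\alpha_m}\Big)e^{s/\alpha_m},\qquad \gamma\ge0,\quad \sum_m|\alpha_m|^{-2}<\infty,\quad |\mathrm{Im}\,\alpha_m|\le\Omega. \tag{1}$$

Here $A\ne0$ and $\delta$ are real. The family $(\alpha_m)$ may be empty, finite or infinite, is closed under conjugation, and avoids the imaginary axis. Conversion into a tight kernel at all these periods is possible exactly when, in addition, $\gamma=0$ and the product is finite (Theorem 4). The relevant condition on the poles is therefore a Nyquist condition, and their spacing plays no role.

The closest earlier result is Schoenberg's theorem [16], which gives (1) with $\Omega=0$ when $h(t-u)$ is totally positive in two real variables. We assume positivity only on a grid, and only after an unknown digital filter that may change with the period. The resulting class is the one with zeros in a strip studied by de Bruijn [5].

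For sufficiency we adapt the subdivision argument of Goodman and Micchelli [11], whose non-stationary form appears in [3]. The same bound on the step occurs in cardinal interpolation by $L$-splines [18]. Our main contribution is necessity. It rests on an inequality between a totally positive kernel and its first alias, valid at complex frequencies, from which the digital filter cancels. Dyachenko [9] proved discrete counterparts of this inequality for Hurwitz matrices.

Section II defines the kernels that we study. Section III shows that all-pole circuits give tight kernels and derives sampling theorems. Section IV proves the alias inequality, Section V uses it to obtain the classification, and Section VI concludes.

## II. On Filters and Kernels

### A. Conversions

Throughout, a *kernel* is a real, bounded, continuous and integrable function on $\mathbb R$ that is not identically zero. Capital letters denote two-sided Laplace transforms, as in $H(s)=\int h(t)e^{-st}dt$. At first these are defined only on the imaginary axis. Reversing time replaces $s$ by $-s$ and affects none of our conditions.

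Let $h$ be a kernel and let $c\in\ell^1(\mathbb Z)$ be a real digital filter. The corrected samples are

$$z_n=\sum_jc_jy_{n+j}=\langle x(t),\varphi(t/T-n)\rangle,\qquad \varphi(t)=\sum_jc_j\,h\big(T(t-j)\big).$$

If $\varphi\not\equiv0$, it is a kernel, and we call it a *conversion of $h$ at period $T$*. On the imaginary axis,

$$\Phi(Ts)=T^{-1}C(s)H(s),\qquad C(s)=\sum_jc_je^{-jTs}. \tag{2}$$

When we discuss $\varphi$ alone, we take $T=1$.

### B. Tight and Totally Positive Kernels

For real $t_1<\dots<t_r$ and integers $n_1<\dots<n_r$, put

$$D_\varphi(\mathbf t,\mathbf n)=\det[\varphi(t_k-n_l)]_{k,l=1}^r .$$

Suppose that $\varphi$ has compact support, translated so that the convex hull of the support is $[0,L]$. Then $D_\varphi(\mathbf t,\mathbf n)=0$ unless

$$0<t_k-n_k<L,\qquad k=1,\dots,r. \tag{3}$$

Indeed, a non-zero term of the determinant gives these inequalities for a permutation of $\mathbf n$, and undoing an inversion preserves them.

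Call $\mathbf t$ *admissible* if (3) holds for some $\mathbf n$. If $\mathbf t$ is not admissible, the vectors $(\varphi(t_k-n))_{n\in\mathbb Z}$ are dependent. Some non-zero stream $\sum a_k\delta(t-t_k)$ then has zero samples, whatever the shape of $\varphi$.

**Definition 1:** A compactly supported kernel is *tight* if these vectors are linearly independent for every admissible $\mathbf t$. A kernel, of any support, is *totally positive* (on the grid) if $D_\varphi(\mathbf t,\mathbf n)\ge0$ for all $r$, $\mathbf t$ and $\mathbf n$.

Kernels of the second kind are also known as ripplets [11]. We use three classical facts [14].

- **(F1)** A finite matrix with non-negative minors does not increase the number of sign changes of a vector.
- **(F2)** If all minors of a finite matrix with consecutive rows and consecutive columns are positive, then all its minors are positive.
- **(F3)** For a Gaussian $g$ and increasing $\mathbf t,\mathbf u$, we have $\det[g(t_k-u_l)]>0$. Moreover,
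$$D_{g*\varphi}(\mathbf t,\mathbf n)=\int_{u_1<\dots<u_r}\det[g(t_k-u_l)]\,D_\varphi(\mathbf u,\mathbf n)\,d\mathbf u.$$

Suppose that a kernel satisfies $D_\varphi(\mathbf t,\mathbf n)\ge0$ whenever $\mathbf n$ is consecutive. Finitely many shifts of a kernel are linearly independent, as the Fourier transform shows, so $D_\varphi(\cdot,\mathbf n)\not\equiv0$. By (F3), $D_{g*\varphi}(\mathbf t,\mathbf n)>0$ for consecutive $\mathbf n$, and by (F2) this holds for all $\mathbf n$. Letting the width of $g$ tend to zero proves the following.

**Lemma 1:** A kernel is totally positive if $D_\varphi(\mathbf t,(1,\dots,r))\ge0$ for all $r$ and $\mathbf t$.

Now let $\varphi$ be tight. Put $d=\lceil L\rceil$ and fix $0<\epsilon<L-d+1$. Take $\mathbf t$ satisfying (3) with $n_k=k$, and add two groups of $d$ points:

- The first group lies in $(0,\epsilon)$ and reaches exactly the samples $1-d,\dots,0$.
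- The second lies in $(r+1+L-\epsilon,\,r+1+L)$ and reaches exactly the samples $r+1,\dots,r+d$.

The enlarged set is admissible, has $r+2d$ points and reaches $r+2d$ samples. Its square sample matrix is therefore non-singular. The determinant of this matrix is the product of the determinants of its three diagonal blocks, so $D_\varphi(\mathbf t,(1,\dots,r))\ne0$.

Taking $r=1$ shows that $\varphi$ has no zero in $(0,L)$, so we may assume that it is positive there. The region (3) is convex. At its point $t_k=k+\epsilon$, the matrix is triangular with positive diagonal. The determinant is thus positive on the region and zero elsewhere, and Lemma 1 applies. Since the first block is non-singular, we also see that the $d$ shifts active on $(0,\epsilon)$ are independent there. We have proved:

**Proposition 1:** If $\varphi$ is tight, then $\varphi$ or $-\varphi$ is totally positive. Moreover, $\sum_ne^{sn}\varphi(t-n)\not\equiv0$ for every $s\in\mathbb C$.

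## III. Sampling Diracs with All-Pole Circuits

Let $h$ be a kernel with $H=1/Q$, where $Q$ is a real polynomial with zeros $\alpha_1,\dots,\alpha_N$ and $N\ge2$. As in [8], take the finite filter $C(s)=\prod_m(1-e^{T(\alpha_m-s)})$. By (2), the conversion is a multiple of the exponential spline $\beta_{\boldsymbol\lambda}$ with transform

$$B_{\boldsymbol\lambda}(s)=\prod_{m=1}^N\frac{1-e^{\lambda_m-s}}{s-\lambda_m},\qquad \lambda_m=T\alpha_m . \tag{4}$$

### A. Exponential Splines with Conjugate Exponents

Assume that $\boldsymbol\lambda$ is closed under conjugation and that $|\mathrm{Im}\,\lambda_m|<\pi$ for all $m$. We show in three steps that $D_{\beta_{\boldsymbol\lambda}}(\mathbf t,\mathbf n)>0$ whenever (3) holds with $L=N$.

*1. Widely spaced points.* A real exponent contributes the convolution factor $e^{\lambda t}$ on $[0,1)$. A pair $\sigma\pm i\omega$ contributes $e^{\sigma t}\sin(\omega\min(t,2-t))/\omega$ on $[0,2]$. Both are positive inside their supports, so $\beta_{\boldsymbol\lambda}>0$ on $(0,N)$. If the $t_k$ are at least $N$ apart, only the diagonal term of the determinant can be non-zero, and the claim follows.

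*2. Refinement.* Factoring each numerator in (4) as a difference of squares gives

$$\beta_{\boldsymbol\lambda}(t)=\sum_{j=0}^Np_j\,\beta_{\boldsymbol\lambda/2}(2t-j),\qquad \sum_jp_jw^j=2^{1-N}\prod_m(1+e^{\lambda_m/2}w).$$

The roots $-e^{-\lambda_m/2}$ lie in the open left half-plane. Kemperman's theorem [15] states that, for a real polynomial with this property and with positive leading coefficient, every minor of $[p_{j-2n}]$ is non-negative, and is positive if its diagonal entries are positive. The Cauchy–Binet formula gives

$$D_{\beta_{\boldsymbol\lambda}}(\mathbf t,\mathbf n)=\sum_{j_1<\dots<j_r}D_{\beta_{\boldsymbol\lambda/2}}(2\mathbf t,\mathbf j)\,\det[p_{j_k-2n_l}]. \tag{5}$$

*3. Halving the spacing.* Suppose the claim holds for all permitted exponents and all points at least $2\Delta$ apart. Let the $t_k$ be at least $\Delta$ apart and satisfy (3). Every term of (5) is non-negative, so one positive term suffices.

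Let $m_k$ be an integer nearest to $u_k=t_k-n_k$. We take $m_k=0$ if $u_k=1/2$, and $m_k=N$ if $u_k=N-1/2$. Then $0\le m_k\le N$ and $0<2u_k-m_k<N$.

Put $j_k=2n_k+m_k$. The number $n_k+m_k$ is an integer nearest to $t_k$, so it does not decrease with $k$, and $j_k$ increases strictly. We have $p_{j_k-2n_k}>0$ and $0<2t_k-j_k<N$. Both factors of this term are therefore positive.

Induction from Step 1 reaches every spacing, and we arrive at the following theorem.

**Theorem 1:** Let $\lambda_1,\dots,\lambda_N$, with $N\ge2$, be closed under conjugation and satisfy $|\mathrm{Im}\,\lambda_m|<\pi$. Then $D_{\beta_{\boldsymbol\lambda}}(\mathbf t,\mathbf n)$ is positive if $0<t_k-n_k<N$ for all $k$, and is zero otherwise. In particular, $\beta_{\boldsymbol\lambda}$ is tight.

### B. Infinite Streams of Diracs

We pass to infinite streams by selecting a finite block of samples, a device familiar from [13]. Take $T=1$. Let $\mu$ be a stream with at most $\kappa$ Diracs in every half-open interval of length $\tau$, where $1\le\kappa\le N$ and $\tau>\kappa$. Put $\theta=1-\kappa/\tau$ and $J=\lceil\kappa/\theta\rceil$, and fix integers $u<v$ with $\theta(v-u)\ge\kappa+N$. We claim:

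$$z_n(\mu)=0\ \text{ for }\ u-J\le n\le v+J\quad\Longrightarrow\quad\mu=0\text{ on }(u,v). \tag{6}$$

Let $\nu$ count the Diracs of $\mu$, and define $F$ on the integers by $F(q)-F(p)=q-p-\nu(p,q]$. Then $F(p+j)-F(p)\ge\theta j-\kappa$ for $j\ge0$. The minimum of $F$ over $[u-J,\infty)$ is therefore attained at some $p\le u$, and

$$\nu(p,p+j]\le j\qquad\text{for all } j\ge0.$$

By symmetry, some integer $q\in[v,v+J]$ has $\nu[q-j,q)\le j$ for all $j\ge0$.

The samples $z_p,\dots,z_{q-N}$ involve only the locations $t_1<\dots<t_r$ that lie in $(p,q)$. Among these samples, $t_k$ reaches those with indices from

$$\ell_k=\max(p,\lfloor t_k\rfloor-N+1)\qquad\text{to}\qquad m_k=\min(q-N,\lceil t_k\rceil-1).$$

For $l\le k$, put $w=k-l+1$. We have $w\le m_k-\ell_l+1$, because $w$ is at most each of

$$\lceil t_k\rceil-p,\qquad q-\lfloor t_l\rfloor,\qquad q-p-N+1,\qquad \lceil t_k\rceil-\lfloor t_l\rfloor+N-1 .$$

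The first two bounds come from the choice of $p$ and $q$, and the third from the choice of $v-u$. The fourth is clear for $w=1$. For $w\ge2$ it follows from $t_k-t_l>w-\kappa\ge w-N$. This last inequality is trivial for $w\le\kappa$, and otherwise follows from $t_k-t_l\ge\tau\lfloor(w-1)/\kappa\rfloor$.

Consequently the integers $n_k=\max_{l\le k}(\ell_l+k-l)$ increase strictly and satisfy $\ell_k\le n_k\le m_k$. By Theorem 1 these samples give a non-singular system for the amplitudes, which proves (6). Applying (6) to the difference of two streams, with $\kappa=2K$, gives our sampling theorem.

**Theorem 2:** Let $h$ be a kernel with $H=1/Q$, where the real polynomial $Q$ has degree $N\ge2K$ and its zeros satisfy $T|\mathrm{Im}\,\alpha_m|<\pi$. Fix $\tau>2KT$. Among streams with bounded amplitudes and at most $K$ Diracs in every half-open interval of length $\tau$, each is determined by its samples $y_n$. Its restriction to a bounded interval is determined by the samples within a distance of that interval that depends only on $N$, $K$, $\tau$ and $T$.

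The Diracs may be arbitrarily close, and the rate of innovation $2K/\tau$ may be arbitrarily near $1/T$. An all-pole circuit with real poles qualifies at every $T$. A Butterworth filter with cutoff $\omega_c$ qualifies whenever $T\le\pi/\omega_c$.

### C. Positive Streams and Gabor Frames

For positive amplitudes, reconstruction is a convex feasibility problem, as it is for Chebyshev systems [6].

**Corollary 1:** Let $h$ and $T$ be as in Theorem 2, with $N>2K$. Let $x$ be a finite stream with positive amplitudes and at most $K$ Diracs in every half-open interval of length $2KT$. Then $x$ is the only finite non-negative measure with its samples.

*Proof:* Take $T=1$ and let $x'\ne x$ be another such measure. It has compact support, because only finitely many $z_n$ are non-zero. Cut the line into the locations of $x$ and the open gaps that they leave. Let $\mu_1,\dots,\mu_r$ be the non-zero restrictions of $x-x'$ to these pieces, in order. Each has constant sign, and their sample vectors sum to zero.

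Choose one point in every piece of the line. Any $w$ consecutive points include $j\ge\lfloor w/2\rfloor$ locations of $x$, and these span a length of at least $2(j-K)$. If $2j=w-1$, both end points lie in gaps. In every case with $w\ge2$, the points therefore span more than $w-N$. The construction of the $n_k$ above, without the cut-offs $p$ and $q$, shows that the chosen set is admissible, and so are its subsets.

Hence some $\mathbf n$ satisfies (3) on a set of positive $|\mu_1|\times\dots\times|\mu_r|$ measure. By Theorem 1 and multilinearity, $\det[z_{n_l}(|\mu_k|)]>0$. This contradicts the dependence of the sample vectors. □

A second consequence concerns Gabor frames. Let $h$ be continuous and exponentially decaying, with $H$ free of zeros on the imaginary axis. By [12, Theorem 3.3], the family $\{e^{2\pi i\xi mt}h(t-nT)\}_{m,n\in\mathbb Z}$ is a frame for $L^2(\mathbb R)$ if and only if no non-zero bounded stream on a translate of $\xi^{-1}\mathbb Z$ has zero samples. Thus (6) with $\kappa=1$ gives the following.

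**Corollary 2:** Let $h$ be a kernel with $H=1/Q$, where $Q$ is a real polynomial whose zeros satisfy $T|\mathrm{Im}\,\alpha_m|<\pi$. Then this family is a frame whenever $0<\xi T<1$.

For real zeros this is the theorem of [13], recently extended to all continuous Pólya frequency functions in [7]. See [2] for other results on rational windows. When $Q$ has a non-real zero, $h$ is not a Pólya frequency function.

## IV. From Total Positivity to an Inequality Between Aliases

We now turn to necessity. By (2), the ratio $\Phi(s-2\pi i)/\Phi(s)$ does not depend on the digital filter. We shall bound this ratio for an arbitrary totally positive kernel $\varphi$.

### A. Removing the Tails

We first show that finite digital filters can make $\varphi$ decay at any exponential rate while keeping it totally positive. The removal of a single pole follows an idea of Aissen, Schoenberg and Whitney [1].

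We have $\varphi\ge0$, and we fix $t_0$ with $\varphi(t_0)>0$. If $\varphi$ vanishes for all large $t$, put $q=0$. Otherwise, take $n\ge1$ and $t'>t_0+n$ with $\varphi(t')>0$. The inequality $\varphi(t_0+n)\varphi(t'-n)\ge\varphi(t_0)\varphi(t')$ shows that $\varphi(t_0+n)>0$. Minors of order two also give

$$\varphi(t)\varphi(t'-1)\ge\varphi(t-1)\varphi(t'),\qquad t<t'.$$

Hence the ratios $q_n=\varphi(t_0+n)/\varphi(t_0+n-1)$ decrease to a limit $q\ge0$, and

$$\varphi(t)\ge q\,\varphi(t-1)\ \text{ for all }t,\qquad \varphi(t)\le q_n\varphi(t-1)\ \text{ for }t>t_0+n.$$

The first inequality and integrability force $q<1$. The second gives $\varphi(t)=O(q_n^{\,t})$ as $t\to+\infty$. The kernel $\varphi(-t)$ is also totally positive, so $\varphi$ decays exponentially in both directions.

Suppose that $q>0$, and put $\varphi_1(t)=\varphi(t)-q\varphi(t-1)$. Consider the minor with rows $t_1,\dots,t_r,t_0+n$ and columns $1,\dots,r+1$. Divide its last row by $\varphi(t_0+n)$ and let $n\to\infty$, so that this row becomes $(q^{-l})_l$. For $l=1,\dots,r$ in turn, subtract $q$ times column $l+1$ from column $l$. We obtain

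$$q^{-r-1}D_{\varphi_1}(\mathbf t,(1,\dots,r))\ge0 .$$

Since $\int\varphi_1=(1-q)\int\varphi>0$, Lemma 1 shows that $\varphi_1$ is a totally positive kernel.

The variance of the density $\varphi/\int\varphi$ is $(\log\Phi)''(0)$. As $\Phi_1(s)=(1-qe^{-s})\Phi(s)$, the step from $\varphi$ to $\varphi_1$ lowers the variance by $q/(1-q)^2\ge q$. Given $\rho>0$, we repeat the step as long as $q\ge e^{-\rho}$. Variances are positive, so the process stops. We then treat the left tail in the same way.

**Lemma 2:** For every totally positive kernel $\varphi$ and every $\rho>0$, some finite combination $\psi$ of integer shifts of $\varphi$ is a totally positive kernel with $\psi(t)=O(e^{-\rho|t|})$.

Thus $\Phi=\Psi/P$, where $\Psi$ is holomorphic for $|\mathrm{Re}\,s|<\rho$ and $P$ is a non-zero Laurent polynomial in $e^s$. It follows that $\Phi$ extends meromorphically to $\mathbb C$, and that $\Phi$ and $\Psi$ have the same alias ratio.

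### B. The Alias Inequality

Let $\psi$ be as in Lemma 2, and let $s=\sigma+i\omega$ with $|\sigma|<\rho$ and $0<\omega<\pi$. Put

$$Z(t)=\sum_ne^{sn}\psi(t-n),\qquad G(t)=e^{-st}Z(t).$$

The function $G$ is continuous and has period one, and

$$\int_0^1G(t)e^{2\pi ikt}dt=\Psi(s-2\pi ik). \tag{7}$$

*1. The phase of $Z$ never moves backwards.* Write $\angle(v,w)\in[0,\pi]$ for the angle between two non-zero complex numbers. For a uniformly random phase $\theta$, the numbers $\mathrm{Re}(e^{i\theta}v)$ and $\mathrm{Re}(e^{i\theta}w)$ have opposite signs with probability $\angle(v,w)/\pi$. Averaging (F1) over $\theta$ therefore shows that a matrix with non-negative minors does not increase the sum of the angles between consecutive entries of a complex vector. This holds whenever the vector and its image have no zero entries.

Fix $t$ and $0<u<1$ with $Z(t)Z(t+u)\ne0$. Apply this observation to the vector $(e^{sn})_{0\le n\le M}$, whose angles sum to $M\omega$. For the matrix, evaluate $\psi(\cdot-n)$ at the points $t+j$ and $t+u+j$, where the integer $j$ satisfies $\sqrt M\le j\le M-\sqrt M$. The entries of the image are

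$$e^{sj}\big(Z(t)+o(1)\big)\quad\text{and}\quad e^{sj}\big(Z(t+u)+o(1)\big),$$

uniformly in $j$ as $M\to\infty$. Dividing by $M$ and taking the limit gives

$$\angle\big(Z(t),Z(t+u)\big)+\angle\big(Z(t+u),e^sZ(t)\big)\le\omega .$$

The angle between $Z(t)$ and $e^sZ(t)$ is $\omega<\pi$. The direction of $Z(t+u)$ must therefore lie on the short arc between their directions:

$$\vartheta(t,u):=\arg\frac{Z(t+u)}{Z(t)}\in[0,\omega].$$

*2. Comparing two Fourier coefficients.* By (7),

$$|\Psi(s)|^2-|\Psi(s-2\pi i)|^2=\int_0^1\!\!\int_0^1G(t+u)\overline{G(t)}\,(1-e^{2\pi iu})\,dt\,du .$$

We have $1-e^{2\pi iu}=-2i\sin(\pi u)e^{i\pi u}$. Taking real parts, the right side equals

$$2\int_0^1\!\!\int_0^1|G(t)G(t+u)|\,\sin(\pi u)\,\sin\big(\vartheta+(\pi-\omega)u\big)\,dt\,du .$$

By Step 1, the argument of the last sine lies between $(\pi-\omega)u$ and $\pi-(\pi-\omega)(1-u)$. Since $\sin y\ge\frac2\pi\min(y,\pi-y)$ on $[0,\pi]$, we conclude that

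$$|\Psi(s)|^2-|\Psi(s-2\pi i)|^2\ge\frac4\pi(\pi-\omega)\int_0^1\!\!\int_0^1|G(t)G(t+u)|\sin(\pi u)\min(u,1-u)\,dt\,du\ \ge0. \tag{8}$$

*3. Tight kernels.* If $\varphi$ is tight, we may take $\psi=\pm\varphi$. The double integral in (8) is then continuous in $s$, and it is positive for every $s$ by Proposition 1. Hence $\Phi(s)\ne0$ for $0\le\omega<\pi$. A zero at $\sigma+i\pi$ would give $|\Phi(\sigma+i\omega)|^2=O((\pi-\omega)^2)$, which also contradicts (8). Conjugation covers negative $\omega$.

These three steps establish the following.

**Proposition 2:** If $\varphi$ is a totally positive kernel, then $\Phi$ is meromorphic on $\mathbb C$. The ratio $\Phi(s-2\pi i)/\Phi(s)$ is holomorphic and has modulus at most one for $0<\mathrm{Im}\,s<\pi$. If $\varphi$ is tight, then $\Phi$ has no zero with $|\mathrm{Im}\,s|\le\pi$.

### C. Exponential Splines and Scaling Functions

The last assertion decides tightness for two of the kernel families in [8].

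The transform (4) vanishes at $\lambda_m+2\pi ik$ for every $k\ne0$. If $|\mathrm{Im}\,\lambda_m|\ge\pi$, one of these zeros lies in the forbidden strip.

Next, let a compactly supported kernel satisfy $\varphi(t)=\sum_{j=0}^Lp_j\varphi(2t-j)$. Assume that $p(w)=\sum p_jw^j$ is real, with $L\ge2$, $p_0p_L\ne0$, $p(1)=2$ and $p(-1)=0$. Then $\Phi(s)=\frac12p(e^{-s/2})\Phi(s/2)$, so a root of $p$ with $\mathrm{Re}\,w\ge0$ gives a zero in the same strip. Conversely, if all roots have $\mathrm{Re}\,w<0$, Goodman and Micchelli [11] proved that $D_\varphi(\mathbf t,\mathbf n)\neq0$ whenever (3) holds.

**Corollary 3:** An exponential spline of order $N\ge2$, with exponents closed under conjugation, is tight if and only if $|\mathrm{Im}\,\lambda_m|<\pi$ for all $m$. A continuous scaling function as above is tight if and only if all roots of $p$ lie in the open left half-plane.

At the Nyquist period itself, even a single burst can be lost. If $\sigma\pm i\pi$ are exponents, then $B_{\boldsymbol\lambda}$ vanishes at $\sigma+i\pi+2\pi ik$ for every $k$. By (7), the $N$ shifts active on $(0,1)$ are dependent there. Any $N$ locations in that interval then carry a stream with zero samples, so for $N=2K$ two different streams of at most $K$ Diracs have equal samples.

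## V. The General Case

Let $h$ be any kernel and let $\Omega\ge0$, with the convention $\pi/0=\infty$.

### A. Necessity

Assume that $h$ has a totally positive conversion $\varphi_T$ at every period $T<\pi/\Omega$. We assume no relation between the digital filters used at different periods. So far $H$ is only a continuous function on the imaginary axis, and we write $\eta(\omega)=H(i\omega)$. We derive (1) in four steps.

*1. Cancel the digital filters.* For $b=2\pi/T>2\Omega$, put

$$R_b(s)=\frac{\Phi_T(Ts-2\pi i)}{\Phi_T(Ts)}.$$

By Proposition 2, $R_b$ is meromorphic on $\mathbb C$, and $|R_b|\le1$ on the strip $S_b=\{0<\mathrm{Im}\,s<b/2\}$.

The function $\Phi_T$ is holomorphic near the imaginary axis, and $\Phi_T(0)>0$. So (2) shows that $\eta(0)\ne0$, that the zeros of $\eta$ are isolated, and that

$$\eta(\omega-b)=R_b(i\omega)\,\eta(\omega) \tag{9}$$

for all real $\omega$ outside a discrete set. By continuity, (9) holds for every $0<\omega<b/2$. A zero $\omega_0>0$ of $\eta$ would give $\eta(\omega_0-b)=0$ for all large $b$, which is impossible. Since $\eta(-\omega)=\overline{\eta(\omega)}$, the function $\eta$ has no zeros.

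*2. Continue $H$ to the plane.* Fix $b_1>2\Omega$. The functions $R_b$ with $b\ge b_1$ are uniformly bounded on $S_{b_1}$. By (9), their values on the imaginary axis in $S_{b_1}$ depend continuously on $b$. Vitali's theorem then shows that $R_b$ depends continuously on $b$, locally uniformly on $S_{b_1}$.

For $b_2>b_1$ close to $b_1$, the function $U=\int_{b_1}^{b_2}R_b\,db$ is thus holomorphic on $S_{b_1}$ and not identically zero. By (9),

$$\eta(\omega)\,U(i\omega)=\int_{\omega-b_2}^{\omega-b_1}\eta(v)\,dv,\qquad 0<\omega<b_1/2 .$$

The right side has derivative $\eta(\omega)(R_{b_1}-R_{b_2})(i\omega)$. Wherever $U(i\omega)\ne0$, the function $\eta$ is therefore differentiable, and

$$\frac{\eta'(\omega)}{\eta(\omega)}=i\Lambda(i\omega),\qquad \Lambda=\frac{i(R_{b_2}-R_{b_1})-U'}{U}.$$

As $b_1$ is arbitrary, these functions $\Lambda$ combine into one meromorphic function on the upper half-plane.

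Replace $\omega$ by $\omega+b$ in (9) and take logarithmic derivatives. Analytic continuation gives

$$\Lambda(s)=\Lambda(s+ib)+\frac{R_b'}{R_b}(s+ib).$$

Given a pole $s_0$ of $\Lambda$, choose $b$ so that $s_0+ib$ is not a pole. The identity shows that the pole at $s_0$ is simple and has an integer residue. Hence $\widetilde H=\exp\int\Lambda$ is meromorphic on the upper half-plane.

The ratio $\widetilde H(i\omega)/\eta(\omega)$ is locally constant outside a discrete subset of $(0,\infty)$. Since $\eta$ is continuous and has no zeros, $\widetilde H$ has neither zeros nor poles at the exceptional points. The ratio is therefore constant, and we normalize it to one.

By (9), the function $R_b(s+ib)\widetilde H(s+ib)$ continues $\widetilde H$ to $\mathrm{Im}\,s>-b$, and it agrees with $H$ on the imaginary axis. Thus $H$ is meromorphic on $\mathbb C$, with

$$H(\bar s)=\overline{H(s)},\qquad H(s-ib)=R_b(s)H(s).$$

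*3. Locate the zeros and poles.* Let $0<\omega<\omega'$ and $\omega+\omega'>2\Omega$. Take $b=\omega+\omega'$ and $s=\sigma+i\omega\in S_b$, so that $s-ib=\sigma-i\omega'$. The bound on $R_b$ gives

$$|H(\sigma+i\omega')|\le|H(\sigma+i\omega)|. \tag{10}$$

By continuity, with values in $[0,\infty]$, this holds for all real $\sigma$ whenever $0\le\omega\le\omega'$ and $\omega+\omega'\ge2\Omega$.

By (10), a zero of $H$ would produce a vertical half-line of zeros. A pole with $|\mathrm{Im}\,s|>\Omega$ would produce a vertical segment of poles. Both are impossible. Hence $E=1/H$ is entire, and its zeros lie in $|\mathrm{Im}\,s|\le\Omega$. None of them lies on the imaginary axis, where $E=1/\eta$.

*4. Factorize.* Put $F(s)=E(s+i\Omega)$. This entire function has no zeros in the open upper half-plane. By (10), for $v>0$ we have $|F(\sigma-iv)|\le|F(\sigma+iv)|$, and $|F(\sigma+iv)|$ is non-decreasing in $v$.

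These three properties define the Pólya class. By [4, Theorem 7], every function in that class is $e^{-\gamma s^2}$, with $\gamma\ge0$, times an entire function of genus at most one. Translation preserves this form, so $E$ has the factorization (1). Finally, $E$ is real on the real axis. Its zeros are therefore closed under conjugation, and $A=E(0)$ and $\delta=E'(0)/E(0)$ are real.

### B. Sufficiency

Assume (1), and rescale time so that $T=1$ and $\Omega<\pi$. Put

$$C_m(s)=\frac{1-e^{\alpha_m-s}}{1-e^{\alpha_m}}\quad\text{if }\mathrm{Re}\,\alpha_m<0,\qquad C_m(s)=\frac{1-e^{s-\alpha_m}}{1-e^{-\alpha_m}}\quad\text{if }\mathrm{Re}\,\alpha_m>0 .$$

The coefficients of $C_m-1$ have $\ell^1$ norm $O(e^{-|\mathrm{Re}\,\alpha_m|})$. This is $O(|\alpha_m|^{-2})$, because the imaginary parts are bounded. So $C=A\prod_mC_m$ is a real $\ell^1$ filter, and it defines a conversion $\varphi$ with $\Phi(0)=1$.

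For $\epsilon>0$ and a finite subfamily $I$ of poles that is closed under conjugation, consider

$$e^{(\gamma+\epsilon)s^2-\delta s}\prod_{m\in I}\frac{C_m(s)\,e^{-s/\alpha_m}}{1-s/\alpha_m}.$$

This is the transform of a translated Gaussian convolved with an exponential spline, normalized to have integral one. That kernel is totally positive by Theorem 1 and (F3). If $I$ has fewer than two elements, (F3) alone suffices.

On the imaginary axis these transforms are bounded by $e^{-\epsilon\omega^2}$, and they converge to $e^{\epsilon s^2}\Phi(s)$ as $I$ exhausts the poles. By dominated convergence, the kernels converge pointwise to a Gaussian smoothing of $\varphi$, which is therefore totally positive. Letting $\epsilon\to0$ shows that $\varphi$ is totally positive.

Sections V-A and V-B together prove our main result.

**Theorem 3:** Let $h\not\equiv0$ be real, bounded, continuous and integrable, and let $\Omega\ge0$. Then $h$ has a totally positive conversion at every period $T<\pi/\Omega$ if and only if its transfer function has the form (1).

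A continuous Pólya frequency function is totally positive on every grid, with no digital correction. Taking $\Omega=0$ therefore recovers Schoenberg's factorization [16] for these functions.

### C. Kernels of Compact Support

Assume now that $h$ has a tight conversion at every $T<\pi/\Omega$. By Proposition 1 and Theorem 3, (1) holds. Fix one such period, and put $b=2\pi/T$. By (2), the entire function $C(s)=T\Phi(Ts)E(s)$ has period $ib$.

Let $\alpha$ be a zero of $E$. Then $C$ vanishes at every point $\alpha+ikb$, with at least the same multiplicity. For $k\ne0$ these points lie outside the strip $|\mathrm{Im}\,s|\le\Omega$, because $b>2\Omega$. They are therefore zeros of $\Phi(Ts)$. For the same reason, different zeros $\alpha$ give disjoint sets of points.

Thus any $M$ zeros of $E$, counted with multiplicity, give at least $2Mr/b-O(1)$ zeros of $\Phi(Ts)$ in the disc $|s|<r$. Since $\Phi$ has exponential type, Jensen's formula allows only $O(r)$ zeros there. So $E$ has finitely many zeros.

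If $\gamma$ were positive, (2) would give $\Phi(i\omega)$ Gaussian decay. Then $\varphi$ would be real analytic with compact support, which is impossible. Hence $\gamma=0$. Continuity of $h$ requires at least two poles. Theorem 1 supplies the converse, and we obtain the answer to the question in the title.

**Theorem 4:** Let $h\not\equiv0$ be real, bounded, continuous and integrable, and let $\Omega\ge0$. Then $h$ has a tight conversion at every period $T<\pi/\Omega$ if and only if

$$H(s)=\frac{e^{-\delta s}}{Q(s)},$$

where $\delta$ is real and $Q$ is a real polynomial of degree at least two whose zeros satisfy $\mathrm{Re}\,\alpha\ne0$ and $|\mathrm{Im}\,\alpha|\le\Omega$. In that case the digital filter can be taken to be finite.

A hypothesis at a single period would not suffice in Theorems 3 and 4. Multiplying $h$ by any positive continuous function of period $T$ preserves both properties at that period.

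## VI. Conclusions

We have identified the real filters with bounded, continuous and integrable impulse response that digital processing can turn into spline-like kernels at all sufficiently high sampling rates. For tight kernels they are the delayed all-pole circuits. For totally positive kernels they are the filters (1). In both cases the critical rate is the Nyquist rate of the poles. An all-pole circuit of order at least $2K$ sampled above that rate determines bounded streams with at most $K$ Diracs per window of length $\tau>2KT$, however its poles are spaced.

Filters outside these classes can still determine sparser streams, as [8] shows for certain circuits with zeros. Our results concern uniqueness from exact samples. They reduce the reconstruction of finite positive streams to a convex problem when $N>2K$, but they give neither noise bounds nor a counterpart of the annihilating filter for signed amplitudes. Filters with complex impulse response are not covered.
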